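# Clearance Needed for Reactive Navigation by Obstacle Deformation under Steering Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive planners for partially known environments deform each recognized obstacle into a disk, using a planar diffeomorphism that is the identity outside a collar around the obstacle. This paper determines how thin that collar can be when steering is limited. We fix a smooth obstacle and bound by $g$ the rate at which the pulled-back direction of any constant command changes with position. As $g\to\infty$, the least collar width has order $(\log g)/g$. It is at least $(k-\frac12)(\log g)/g-O(1/g)$, where $k$ is the number of straight segments needed to join every boundary point to the disk inside the obstacle. This is attained up to $O(1/g)$ for obstacles strictly star-shaped about the disk's center, and for examples with every value of $k$. The order is the same when $g$ bounds only the curvature of pulled-back straight lines. For differential drive robots, we then show that letting the model position depend on the heading removes the logarithm: under the curvature bound, the least width has order $1/g$ for every smooth obstacle.

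## 1 Introduction

### 1.1 Motivation and Prior Work

Changes of coordinates have long been used to transfer navigation laws from simple worlds to complicated ones [10, 11, 6]. Vasilopoulos and Koditschek [13] made this transfer work online. Their robot deforms each star-shaped obstacle it recognizes into a disk, runs the convex-world planner of [3] in the resulting model, and pulls the command back. A tangent lift of the same map handles differential drive robots. The architecture was later extended to general polygons [14].

Locality is what makes the online construction possible. Each deformation is confined to a collar of width $\varepsilon$ around its obstacle. The collars must avoid one another, the goal and all unknown obstacles [13, Assumption 1]. They must also be thinner than the sensor range, so that recognizing an obstacle does not change the map at the robot's position [13, Lemma 2]. Weaker separation assumptions and more general shapes are both listed in [13] as future work.

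One can always shrink $\varepsilon$, but the pulled-back commands then turn more sharply. Bounds on the commands themselves, which are treated in [14], can be met by slowing down. Bounds on turning per unit distance cannot. Curvature constraints are also left open in recent work on deforming vector fields for nonholonomic robots [9]. We know of no earlier lower bound on the collar that holds for every choice of deformation.

Our arguments borrow several classical ideas. The lower bounds combine the length–area method [1] with exponential control of a derivative by its logarithmic derivative, as in [8]. Link distance comes from computational geometry [12, 5]. The heading-dependent construction is motivated by Lie's observation that second-order equations, which have invariants under point transformations, are all locally equivalent under contact transformations [2, 7].

### 1.2 Contributions and Organization of the Paper

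We consider a fixed smooth obstacle and a steering bound $g\to\infty$, imposed at every free position and for every direction of model motion. For an obstacle strictly star-shaped about the center of its model disk, we obtain the following widths.

| Change of coordinates | Quantity bounded by $g$ | Least collar width |
|---|---|---|
| Map of [13], built on the distance function | either quantity below | $\Omega(g^{-1/2})$ |
| Any planar map | direction change per unit displacement | $(\frac12\log g+O(1))/g$ |
| Any planar map | curvature of pulled-back lines | $\Theta((\log g)/g)$ |
| Any pose map preserving the no-slip constraint | curvature of pulled-back lines | $\Theta(1/g)$ |

The orders in the last three rows hold for all smooth obstacles. For planar maps, our lower bounds carry a factor $2k-1$, where $k$ is the obstacle's link radius. The construction of [13] can therefore be improved substantially, but no planar map avoids the logarithm, and each further link adds to its coefficient.

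Section 2 defines the two steering measures. Section 3 builds a family of deformations for arbitrary smooth obstacles. Section 4 states the bounds for fully actuated and differential drive robots, and constructs the heading-dependent map. Section 5 gives examples and Section 6 lists what remains open. All proofs are in Appendix A.

## 2 Problem Formulation

Let $O\subset\mathbb R^2$ be a compact region bounded by a smooth ($C^\infty$) Jordan curve, already dilated by the robot radius. Let $D$ be a closed disk in its interior. Write
$$\mathcal F=\mathbb R^2\setminus\operatorname{int}O,\qquad \mathcal F_{model}=\mathbb R^2\setminus\operatorname{int}D,$$
and let $O_\varepsilon$ be the closed $\varepsilon$-neighborhood of $O$. Maps with disjoint collars can be patched together, so it suffices to study one obstacle. Constants may depend on $O$ and $D$, but never on $g$ or on the map.

**Definition 1.** A *deformation of width $\varepsilon$* is a smooth diffeomorphism $h:\mathcal F\to\mathcal F_{model}$ that fixes every point at distance at least $\varepsilon$ from $O$.

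For any local diffeomorphism $h$, define the symmetric bilinear map
$$\Gamma_h(z,z')=(Dh)^{-1}D^2h(z,z').$$
As in [13, Section 4.2], let $\xi(x,\psi)$ be the angle of $Dh(x)\,e$, where $e=(\cos\psi,\sin\psi)$. Differentiation gives
$$\partial_\psi\xi=\frac{\det Dh}{|Dh\,e|^2},\qquad (\partial_\psi\xi)^{-1}D_x\xi\,z=\det\big(e,\Gamma_h(z,e)\big).\tag{1}$$

**Definition 2.** The *heading gain* and the *steering ratio* of $h$ are
$$G(h)=\sup\big|\det(e,\Gamma_h(z,e))\big|,\qquad K(h)=\sup\big|\det(e,\Gamma_h(e,e))\big|,$$
with suprema over $x\in\mathcal F$ and unit vectors $e,z$.

Clearly $K\le G$. Both quantities can be read from the controllers of [13].

- A fully actuated robot executes a constant model command $\mathbf v$ as $(Dh)^{-1}\mathbf v$. By (1), $G(h)$ is the largest gradient of the direction of such a field.
- A differential drive robot with forward speed $v$ executes a model turning rate $\hat\omega$ as $\omega=(\partial_\psi\xi)^{-1}(\hat\omega-vD_x\xi\,e)$. So $K(h)$ is the largest value of $|\omega/v|$ when $\hat\omega=0$. It is the largest curvature of the preimage of a straight line.

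A vehicle with minimum turning radius $1/g$ can thus follow every straight model motion exactly when $K(h)\le g$.

The problem is to determine $\varepsilon_G(g)$ and $\varepsilon_K(g)$, the infimal widths of deformations with $G(h)\le g$ and $K(h)\le g$ respectively. These measure the change of coordinates over all model directions, rather than the trajectories toward one particular goal.

## 3 Deformation of an Obstacle Along a Ruling

### 3.1 Description of Links and Rulings

**Definition 3.** The *link radius* $k$ is the least integer such that every point of $\partial O$ is joined to $D$, inside $O$, by a polygonal path with at most $k$ segments.

**Definition 4.** Let $\Sigma$ be a circle. An *$\ell$-ruling* is a sequence of smooth counterclockwise embeddings $\gamma_0,\dots,\gamma_\ell:\Sigma\to O$ such that:

- $\gamma_0$ parametrizes $\partial O$, $\gamma_\ell$ parametrizes $\partial D$, and each curve encloses the next;
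- each map $(s,u)\mapsto(1-u)\gamma_{i-1}(s)+u\gamma_i(s)$ is a diffeomorphism from $\Sigma\times[0,1]$ onto the annulus between its two curves.

From now on, $\ell$ is the least integer for which a ruling exists.

We call $O$ *strictly star-shaped* if $(x-x^*)\cdot\nu(x)>0$ on $\partial O$, where $x^*$ is the center of $D$ and $\nu$ is the outward normal. This follows from [13, Assumption 1(c)].

**Lemma 1.** *We have $1\le k\le\ell<\infty$. If $O$ is strictly star-shaped, then $k=\ell=1$.*

*Proof.* See Appendix A.1.

### 3.2 The Map Between the Freespace and the Model

**Construction.** Fix an $\ell$-ruling, with $\gamma_0$ parametrized by arclength. Let $n(s)$ be the unit normal pointing into $O$. For small $w,T>0$, define collar coordinates
$$X(s,t)=\gamma_0(s)+(t-T)\,n(s),\qquad -2w\le t\le T.\tag{2}$$
The obstacle boundary is at $t=T$. We first round the corners of the ruling within the set $W=\bigcup_{i=0}^{\ell-1}[i-w,i+w]$.

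**Lemma 2.** *For all sufficiently small $w,T$, there is a diffeomorphism $\Phi$ from $\Sigma\times[-2w,\ell]$ onto $O_{T+2w}\setminus\operatorname{int}D$ with the following properties, where $C_0$ is independent of $w,T$.*

1. *$\Phi(s,u)=X(s,u)$ for $u\le-w$.*
2. *$\|\Gamma_\Phi\|\le C_0/w$ everywhere.*
3. *For $u\notin W$, we have $\Phi_{uu}=0$ and $\|\Gamma_\Phi\|\le C_0$.*

*Proof.* See Appendix A.1.

A *profile* is a smooth bijection $U:[-2w,T]\to[-2w,\ell]$ with $U'\ge1$, with $U(t)=t$ for $t\le0$, and with $U'=1$ wherever $U\in W$. Given a profile, set
$$h(X(s,t))=\Phi(s,U(t)),\tag{3}$$
and extend $h$ by the identity.

**Qualitative Properties of the Map.** The profile enters the second derivative through one explicit term.

**Proposition 1.** *The map (3) is a deformation of width $T+w$, and in the collar*
$$\Gamma_h(z,z')=\frac{U''}{U'}(n\cdot z)(n\cdot z')\,n+E(z,z').\tag{4}$$
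*Here $\|E\|\le C_1/w$ where $U\in W$, and $\|E\|\le C_1U'$ elsewhere. The constant $C_1$ is independent of $w$, $T$ and $U$.*

*Proof.* See Appendix A.1.

## 4 Steering Limits of the Reactive Controller

### 4.1 Fully Actuated Robots

By (4), a bound on steering lets the stretch $U'$ grow or decay exponentially. Our profile raises it to order $g$ along each link and lowers it to $1$ at each corner. This takes $2\ell-1$ passages between the two scales. The lower bound shows that every deformation, whatever its form, pays for $2k-1$ such passages.

**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $g$,*
$$\frac{(k-\frac12)\log g-C}{g}\ \le\ \varepsilon_G(g)\ \le\ \frac{(\ell-\frac12)\log g+C}{g}.$$

*Proof.* See Appendices A.2 and A.3.

With Lemma 1, this settles the question for smooth obstacles of the kind treated in [13].

**Corollary 1.** *If $O$ is strictly star-shaped, then $\varepsilon_G(g)=\dfrac{\log g}{2g}+O(1/g)$.*

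### 4.2 Differential Drive Robots

A bound on $K$ gives no pointwise bound on $G$. For example, projective maps preserve straight lines and can have arbitrarily large heading gain. Nevertheless, the same obstruction survives on average.

**Theorem 2.** *As $g\to\infty$,*
$$\Big(\frac{2k-1}{4}-o(1)\Big)\frac{\log g}{g}\ \le\ \varepsilon_K(g)\ \le\ \frac{2(2\ell-1)}{3\sqrt3}\,\frac{\log g}{g}+O(1/g).$$

*Proof.* See Appendices A.2 and A.3.

When $k=\ell$, the two coefficients differ by the factor $8/(3\sqrt3)<1.54$. The logarithm does not come from insisting that the model obstacle be a disk.

**Corollary 2.** *If $O$ is not convex, the lower bounds of Theorems 1 and 2 hold with $k=1$ even when $D$ is replaced by an arbitrary smooth convex body, which may depend on $g$.*

*Proof.* See Appendix A.3.

### 4.3 Heading-Dependent Changes of Coordinates

Transferring a differential drive controller does not require a tangent lift.

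**Definition 5.** A *pose deformation of width $\varepsilon$* is a smooth diffeomorphism $\Psi:\mathcal F\times S^1\to\mathcal F_{model}\times S^1$ with two properties. It fixes all poses at distance at least $\varepsilon$ from $O$, and it preserves the plane field spanned by the two unicycle inputs. It has *steering ratio at most $g$* if every forward straight model motion pulls back to a motion with $v>0$ and $|\omega|\le gv$.

For the tangent lift of $h$, this last condition is $K(h)\le g$. Conjugation by any pose deformation turns a model unicycle feedback into a physical one. It preserves invariance of the freespace and almost-everywhere convergence to a goal outside the collar.

**Construction.** We replace the linear relation between physical and model slopes by a nonlinear one.

**Lemma 3.** *There is an absolute constant $C_2$ such that, for every $N\ge3$, some smooth $Q:[0,7]\times\mathbb R\to\mathbb R$ satisfies:*

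1. *$Q(\tau,P)=P$ near $\tau=0$, and $Q(\tau,P)=NP$ near $\tau=7$;*
2. *$Q(\tau,P)=V(\tau)P$ for $|P|\ge3$, where $1\le V\le N$;*
3. *$\int_0^7Q\,d\tau=P\int_0^7V\,d\tau$ for all $P$;*
4. *$0<Q_P\le C_2N$, $\ |P|Q_P\le C_2|Q|$, $\ |PQ_{PP}|\le C_2N$, and $|Q_\tau|\le C_2(1+Q^2)^{3/2}$.*

*Proof.* See Appendix A.4.

Let $w$ be small and put $N=c_0/w$, where $c_0=\min\{1/20,\ 1/(280C_0C_2)\}$. A *ramp* is a copy of $Q$ rescaled to a $t$-interval of length $7w$. Define $q(t,P)$ by concatenation, and write
$$S(t,P)=\int_0^tq(t',P)\,dt',\qquad U(t)=S(t,3)/3.$$

We take $q=P$ while $U$ is negative or within $2w$ of an integer. In each of the $\ell$ remaining intervals we use a ramp, then a stretch with $q=NP$, then a time-reversed ramp. A ramp advances $U$ by at most $7c_0$, so the middle stretches can be chosen to fit. The time $T$ at which $U=\ell$ satisfies
$$T\le\ell\,(18+1/c_0)\,w.\tag{5}$$
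Thus $U$ is a profile, and it defines a map $h$ by (3).

Describe a physical pose by $(s,t,q)$, where $q=ds/dt$ is the slope of its heading in the coordinates $X$, together with the sign of $dt$ along the heading. Describe a model pose likewise by $(\sigma,u,P)$, where $P=d\sigma/du$ in the coordinates $\Phi$. Define $\Psi$ by keeping the sign and solving
$$q=S_t(t,P),\qquad u=S_P(t,P),\qquad \sigma=s+uP-S(t,P).\tag{6}$$
For headings parallel to the curves $t=\text{const}$, and outside the collar, use the tangent lift of $h$.

**Qualitative Properties.** This map has width $O(w)$ and steering ratio $O(1/w)$, which is the best possible order.

**Theorem 3.** *For every $O$ and $D$ as in Section 2, the infimal width of a pose deformation with steering ratio at most $g$ is $\Theta(1/g)$ as $g\to\infty$.*

*Proof.* See Appendix A.4.

## 5 Examples

### 5.1 Comparison with the Original Star Deformation

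Let $O$ be strictly star-shaped, let $\rho$ be the radius of $D$, and take the distance to $O$ as the obstacle function. With $t=\varepsilon-\operatorname{dist}(x,O)$, the map of [13] in the collar is
$$h(x)=x+e^{1/\varepsilon-1/t}\,d(x),\qquad d(x)=\Big(\frac{\rho}{|x-x^*|}-1\Big)(x-x^*).\tag{7}$$

**Proposition 2.** *For some $c>0$ and all small $\varepsilon$, the map (7) has $G(h)\ge K(h)\ge c/\varepsilon^2$.*

*Proof.* See Appendix A.5.

This map therefore needs a collar of width $\Omega(g^{-1/2})$. Much of the loss comes from the fixed length scale in its switch. Theorems 1 and 2 identify the part that no retuning can remove.

### 5.2 Obstacles That Are Not Star-Shaped

**Proposition 3.**

1. *For every $m\ge1$ there is a pair $O,D$ with $k=\ell=m$. For this pair, $\varepsilon_G(g)=(m-\frac12)(\log g)/g+O(1/g)$.*
2. *If $O$ is not star-shaped about any point, then $k\ge2$ for all sufficiently small disks $D$.*

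*Proof.* See Appendix A.5.

With small model disks, leaving the class of star-shaped obstacles thus at least triples the leading term of $\varepsilon_G$.

## 6 Conclusion and Future Work

For a fixed smooth obstacle and a small turning radius, planar deformations need a clearance larger than the turning radius by a logarithmic factor. The coefficient of the logarithm grows at least linearly with the link radius. Heading-dependent deformations need only a shape-dependent multiple of the turning radius.

Three questions remain open. We have not found the exact coefficient of $\varepsilon_K$. We have not found that of $\varepsilon_G$ when $k<\ell$; the extra links needed to make paths disjoint [4] should matter there. Finally, we do not know whether the constant in the upper bound of Theorem 3 can be made independent of the shape.

## A Proofs

### A.1 Proofs of Results in Section 3

We use a standard degree argument. Suppose a smooth map of a closed cylinder into the plane has positive Jacobian, and its ends are counterclockwise embedded curves, the first enclosing the second. Then it is a diffeomorphism onto the annulus between them.

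Indeed, the number of preimages of a point off the two curves is the difference of their winding numbers. This is one in the annulus and zero elsewhere. The map is open on the interior of the cylinder, so no interior point reaches either curve.

**Proof of Lemma 1.** We have $k\ge1$ because $D\subset\operatorname{int}O$, and the segments of a ruling give $k\le\ell$.

Choose an orientation-preserving diffeomorphism $H:\Sigma\times[0,1]\to O\setminus\operatorname{int}D$ that sends $\Sigma\times\{0\}$ to $\partial O$ counterclockwise. Put $\gamma_i=H(\cdot,i/m)$. As $m\to\infty$, each linear interpolation has Jacobian $(\det DH+o(1))/m>0$, uniformly. By the degree argument, these curves form a ruling for large $m$.

For a strictly star-shaped obstacle, radial projection of $\partial O$ onto $\partial D$ gives a 1-ruling. ∎

**Proof of Lemma 2.** Let $\Lambda(s,u)$ equal $\gamma_0+(u-T)n$ for $u\le0$ and $\gamma_i$ at $u=i\ge1$. Interpolate linearly, and continue affinely past $u=\ell$. For small $w,T$, its Jacobian on each closed piece of $[-2w,\ell]$ is bounded below by a positive constant.

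Let $\Phi$ be the convolution of $\Lambda$ in $u$ with a smooth even probability density scaled to $[-w,w]$. Off $W$ we have $\Phi=\Lambda$. Near a corner $u=i$, the vector $\Phi_u$ is a convex combination of the two one-sided values of $\Lambda_u$, and $\Phi_s=\Lambda_s(s,i)+O(w)$. Hence the Jacobian remains bounded below, and the degree argument applies.

The derivatives $\Phi_s,\Phi_u,\Phi_{ss},\Phi_{su}$ are uniformly bounded. The derivative $\Phi_{uu}$ is $O(1/w)$ on $W$ and zero elsewhere. This gives the stated bounds. ∎

**Proof of Proposition 1.** The map is a composition of diffeomorphisms and is the identity for $t\le-w$. The chain rule reads
$$\Gamma_{f_1\circ f_2}(z,z')=(Df_2)^{-1}\Gamma_{f_1}(Df_2z,Df_2z')+\Gamma_{f_2}(z,z').$$
Apply it to $h=\Phi\circ Y\circ X^{-1}$, where $Y(s,t)=(s,U(t))$. Since $X_t=n$ and $dt(z)=n\cdot z$, the contribution of $\Gamma_Y$ is the first term of (4).

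The quantities $DX$, $(DX)^{-1}$ and $\Gamma_{X^{-1}}$ are uniformly bounded, and $\|(DY)^{-1}\|\le1$. On $W$ we have $DY=I$, so $\Gamma_\Phi$ contributes $O(1/w)$. Off $W$ we have $\Phi_{uu}=0$, so only one factor $U'$ can appear and the contribution is $O(U')$. ∎

### A.2 Proofs of the Upper Bounds in Theorems 1 and 2

Put $\alpha=1/2$ for $G$ and $\alpha=2/(3\sqrt3)$ for $K$. These are the maxima of $|\cos\theta\sin\theta|$ and $|\cos^2\theta\sin\theta|$.

We choose $U'=V(U)$, so that $U''/U'=V'(U)$, and we take $w=C_1/g$. By (4), it suffices to have $V=1$ on $(-\infty,0]\cup W$ and
$$V\ge1,\qquad \alpha|V'|+C_1V\le g.\tag{8}$$

Let $r(u)$ be the distance from $u$ to $(-\infty,2w]\cup\bigcup_{i=1}^{\ell-1}[i-2w,i+2w]$. Set
$$\mu=\frac{g-C_1}{\alpha},\qquad V_0=1+\frac{\mu r}{1+C_1r/\alpha}.$$
Almost everywhere $|V_0'|\le\mu/(1+C_1r/\alpha)$. Therefore $\alpha|V_0'|+C_1V_0\le\alpha\mu+C_1=g$.

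The conditions (8) are preserved by mollification. Let $V$ be a mollification of $V_0$ at a scale below $w$, fine enough to change $\int_0^\ell du/V_0$ by at most $1/g$.

The part of $[0,\ell]$ where $r>0$ splits into $2\ell-1$ intervals of length at most one, on each of which $r$ is monotone. Since
$$\frac1{V_0}\le\frac1{1+\mu r}+\frac{C_1}{\alpha\mu},$$
the solution of $U'=V(U)$, $U(0)=0$, reaches $\ell$ at time
$$T=\int_0^\ell\frac{du}{V}\le4\ell w+(2\ell-1)\frac{\log(1+\mu)+C_1/\alpha}{\mu}+\frac1g=(2\ell-1)\,\alpha\,\frac{\log g}{g}+O(1/g).$$
The function $V$ does not depend on $T$, so we may now form $X$ and $\Phi$ with this $T$. The resulting width is $T+w$. ∎

### A.3 Proofs of the Lower Bounds in Theorems 1 and 2

Fix a point $p\in\partial O$ that requires $k$ segments. Call an arc *$\eta$-flat* if it lies in a strip of width $\eta$.

**Lemma 4.** *For all small $\eta>0$, no concatenation of $k-1$ $\eta$-flat arcs in $O_\eta$ joins a point within $3\eta$ of $p$ to a point within $\eta$ of $D$. For $k=1$, this means that no point satisfies both conditions.*

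*Proof.* The chord of an $\eta$-flat arc lies within $\eta$ of the arc. Indeed, each point of the chord has the same coordinate along the strip as some point of the arc.

A counterexample therefore gives a path of $k-1$ segments in $O_{2\eta}$. If counterexamples existed as $\eta\to0$, a subsequence of these paths would converge to a path of at most $k-1$ segments from $p$ to $D$ in $O$. This contradicts the choice of $p$. ∎

Fix such an $\eta\le1$, and an arc $I\subset\partial O$ of length $\eta$ containing $p$. Let $h$ be a deformation of small width $\varepsilon\le\eta$. Use the coordinates (2) with $T=\varepsilon$ and $0\le t\le\varepsilon$. Their area element is $(1+O(\varepsilon))\,ds\,dt$.

Write $M=Dh$ and $J=\det M>0$. Since $h$ maps the collar injectively into $O_1$,
$$\frac1\eta\int_I\int_0^\varepsilon J\,dt\,ds\le A:=\frac{2\operatorname{area}(O_1)}{\eta}.\tag{9}$$

For fixed $s\in I$, consider the curve $y(t)=h(X(s,t))$. It lies in $O_\varepsilon$, starts within $2\eta$ of $p$, and ends on $\partial D$. For each unit vector $m$, put
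$$f_m(t)=\frac{|M^\top m|^2}{J}.$$
Every $f_m$ equals $1$ at $t=0$. At any $t$, some $m$ has $f_m(t)\le1$, because $J$ is the product of the singular values of $M$. Since $y'=Mn$, the Cauchy–Schwarz inequality gives
$$\int_{t_1}^{t_2}|m\cdot y'|\,dt\le\Big(\int_0^\varepsilon J\,dt\Big)^{1/2}\Big(\int_{t_1}^{t_2}f_m\,dt\Big)^{1/2}.\tag{10}$$

Identify $\mathbb R^2$ with $\mathbb C$, and write
$$\Gamma_h(z,z')=a\,zz'+b\,(z\bar z'+\bar zz')+c\,\bar z\bar z'$$
with complex-valued functions $a,b,c$.

**Lemma 5.** *We have $|(\log f_m)'|\le2G(h)$ and $|(\log f_m)'|\le2(|b|+|c|)$.*

*Proof.* Let $B=\Gamma_h(n,\cdot)$, so that $M'=MB$. With $z=M^\top m/|M^\top m|$,
$$(\log f_m)'=2\,z\cdot Bz-\operatorname{tr}B.$$
Write $Bz=\beta_0z+\beta\bar z$, where $\beta=bn+c\bar n$. The right side is $2\operatorname{Re}(\beta\bar z^2)$, which has modulus at most $2|\beta|\le2(|b|+|c|)$. Also $\det(e,Be)=\operatorname{Im}\beta_0+\operatorname{Im}(\beta\bar e^2)$. Maximizing its modulus over $e$ gives $|\beta|\le G(h)$. ∎

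**Proof of the lower bound in Theorem 1.** For large $g$, define $\tau>0$ by $e^{2g\tau}=\eta^2g/A$. Suppose some deformation of width $\varepsilon=(2k-1)\tau$ has $G(h)\le g$. By (9), choose $s\in I$ with $\int_0^\varepsilon J\,dt\le A$.

Split $[0,\varepsilon]$ into $[0,\tau]$ followed by $k-1$ intervals of length $2\tau$.

On $[0,\tau]$, Lemma 5 gives $\int f_m\le e^{2g\tau}/g=\eta^2/A$ for every $m$. By (10), $|y(\tau)-y(0)|\le\eta$. So $y(\tau)$ is within $3\eta$ of $p$.

On each remaining interval, choose $m$ with $f_m\le1$ at the midpoint. Again $\int f_m\le e^{2g\tau}/g$, so the corresponding arc of $y$ is $\eta$-flat by (10).

This contradicts Lemma 4. Hence
$$\varepsilon_G(g)\ge(2k-1)\tau=\Big(k-\frac12\Big)\frac{\log g+\log(\eta^2/A)}{g}.\qquad∎$$

For Theorem 2 we need an integral substitute for the first inequality of Lemma 5.

**Lemma 6.** *If $K(h)\le g$, then $|c|\le g$. Moreover, for every compactly supported Lipschitz function $\chi\ge0$ on $\mathcal F$ that vanishes on $\partial O$,*
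$$\|\chi b\|_2\le g\|\chi\|_2+2\|\nabla\chi\|_2.$$

*Proof.* For a unit complex number $e$,
$$\det(e,\Gamma_h(e,e))=\operatorname{Im}\big((a-2\bar b)e+c\bar e^3\big).$$
Averaging over rotations of $e$ by multiples of $2\pi/3$ isolates the last term, so $|c|\le g$. Subtracting that term gives $|a-2\bar b|\le2g$.

Let $\Gamma_j=M^{-1}\partial_jM$. Equality of mixed partial derivatives gives
$$\partial_2\Gamma_1-\partial_1\Gamma_2=\Gamma_1\Gamma_2-\Gamma_2\Gamma_1.$$
In complex notation,
$$\Gamma_1z=(a+b)z+(b+c)\bar z,\qquad \Gamma_2z=i(a-b)z+i(b-c)\bar z.$$
Take the imaginary part of the coefficient of $z$ in the identity above. With $\lambda=(\operatorname{Im}(a+b),\operatorname{Re}(a-b))$, we obtain
$$\partial_1\lambda_2-\partial_2\lambda_1=2(|b|^2-|c|^2),\qquad |\lambda|=|a-\bar b|\le|b|+2g.$$

Multiply by $\chi^2$ and integrate by parts. Writing $N_1=\|\chi b\|_2$, $N_2=g\|\chi\|_2$ and $N_3=\|\nabla\chi\|_2$, we get
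$$N_1^2\le N_2^2+N_3(N_1+2N_2).$$
This inequality fails if $N_1>N_2+2N_3$. ∎

**Proof of the lower bound in Theorem 2.** Fix $0<\theta<\theta'<1$, and set
$$\varepsilon=\theta\,(2k-1)\frac{\log g}{4g},\qquad \delta=\frac1{8g}.$$
Suppose that, for arbitrarily large $g$, some deformation of width $\varepsilon$ has $K(h)\le g$. We derive a contradiction in three steps.

*Step 1: choice of $s$.* Let $\Omega=X(I\times[0,\varepsilon-\delta])$ and $\chi=\max\{0,1-\operatorname{dist}(\cdot,\Omega)/\delta\}$. Then $\chi$ vanishes on $\partial O$, and
$$\|\chi\|_2^2\le(1+o(1))\eta\varepsilon,\qquad \|\nabla\chi\|_2^2=O(g)=o(g^2\varepsilon).$$
Lemma 6 and Cauchy–Schwarz give $\int_\Omega|b|\le(1+o(1))g\eta\varepsilon$. Hence the mean over $s\in I$ of
$$L(s)=\int_0^{\varepsilon-\delta}2(|b|+|c|)\,dt$$
is at most $(4+o(1))g\varepsilon=(\theta+o(1))(2k-1)\log g$. By Markov's inequality, a fixed positive fraction of $I$ satisfies
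$$L(s)\le\theta'(2k-1)\log g.\tag{11}$$

Let $Z_s$ be the part of $\mathcal F$ within distance $4\delta$ of $x_s=X(s,\varepsilon-\delta)$. It lies in the collar. Each point belongs to $Z_s$ for a set of $s$ of length $O(\delta)$, so the mean area of $h(Z_s)$ is $O(\delta)$.

Apply Markov's inequality to this mean and to (9). For a constant $A'$ independent of $g$, some $s$ satisfies (11) together with
$$\int_0^\varepsilon J\,dt\le A',\qquad \operatorname{area}h(Z_s)\le A'\delta.\tag{12}$$

*Step 2: the curve up to $x_s$.* Give $[0,\varepsilon-\delta]$ the measure $2(|b|+|c|)\,dt$. By (11), it splits into a first interval of mass at most $\theta'\log g$ and $k-1$ intervals of mass at most $2\theta'\log g$.

By Lemma 5, every $f_m$ is at most $g^{\theta'}$ on the first interval. On each other interval, choose $m$ with $f_m\le1$ at a point that bisects its mass. Then $f_m\le g^{\theta'}$ throughout that interval.

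By (10) and (12), the variation of $m\cdot y$ on each interval is at most $(A'\varepsilon g^{\theta'})^{1/2}=o(1)$. So the first arc ends within $3\eta$ of $p$, and the other arcs lie in strips of width $o(1)$. Lemma 4 now forces $\operatorname{dist}(h(x_s),D)>\eta$.

*Step 3: the last layer.* Evaluate $M$ and $J$ at $x_s$. For a unit vector $e$ within angle $\pi/6$ of $n$, follow the model ray from $h(x_s)$ in direction $Me$ until it first meets $D$. Its preimage starts at $x_s$ in direction $e$ and has curvature at most $g$.

This preimage has length less than $4\delta$. Otherwise it would turn by at most $1/2<\pi/6$ over that length, and so advance at least $2\delta$ along $n$. It would then be at least $\delta$ beyond the tangent line at $\gamma_0(s)$, and within $5\delta$ of $\gamma_0(s)$. For small $\delta$, such a point is interior to $O$.

All these rays therefore meet $D$. Each does so after a distance greater than $\eta$ and without leaving $h(Z_s)$. So $h(Z_s)$ contains a sector of radius $\eta$ bounded by the directions $Me_\pm$, where $e_\pm$ are the two extreme choices of $e$. If $\Theta$ is its angle, then (12) gives
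$$\frac{J\sin(\pi/3)}{|Me_+|\,|Me_-|}=\sin\Theta\le\Theta\le\frac{2A'\delta}{\eta^2}.$$
Hence one of $e=e_\pm$ satisfies $|Me|^2\ge c_1gJ$, for a constant $c_1>0$. Put $z=Me/|Me|$. For every unit vector $m$,
$$|m\cdot z|^2\le\frac{|M^\top m|^2}{|Me|^2}\le\frac{f_m(\varepsilon-\delta)}{c_1g}.\tag{13}$$

If $k=1$, every $f_m(\varepsilon-\delta)$ is at most $g^{\theta'}$. Then (13) with $m=z$ is a contradiction.

If $k\ge2$, take the $m$ chosen for the last interval, so that $|m\cdot z|=o(1)$. The segment from $h(x_s)$ to $D$ in direction $z$ lies in $O_\varepsilon$ and has bounded length. Appending it to the last arc keeps that arc $\eta$-flat, which contradicts Lemma 4.

Letting $\theta\to1$ completes the proof. ∎

**Proof of Corollary 2.** Since $O$ is not convex, there are $p_1,p_2\in\partial O$ whose midpoint lies outside $O$. Choose a small $\eta$ such that this midpoint is more than $5\eta$ from $O$.

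For a deformation of width at most $\eta$, the model obstacle lies in $O_\eta$. By convexity it cannot come within $4\eta$ of both $p_1$ and $p_2$. So Lemma 4 with $k=1$ holds at one of these two points. The preceding proofs use nothing else about the shape of the model obstacle, and their constants do not depend on it. ∎

### A.4 Proofs of Results in Section 4.3

**Proof of Lemma 3.** We define $Q$ for $P>0$ and extend it as an odd function.

Choose a smooth $\phi$ supported in $[-\log N-1,1]$, with $0\le\phi<1$, $\int\phi=\log N$, and $|\phi'|$ bounded by an absolute constant. Set
$$q_1(P)=P\exp\int_{\log P}^\infty\phi.$$
This function is increasing and satisfies $P\le q_1\le NP$. It equals $NP$ for $P\le1/(eN)$ and equals $P$ for $P\ge e$, where $e$ here is Euler's number.

Let $\zeta:[0,1]\to[0,1]$ be a fixed smooth function, equal to $0$ near $0$ and to $1$ near $1$. Define
$$Q=(1-\zeta(\tau))P+\zeta(\tau)q_1\qquad(0\le\tau\le1),$$
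$$Q^{-2}=(1-\zeta(\tau-1))\,q_1^{-2}+\zeta(\tau-1)(NP)^{-2}\qquad(1\le\tau\le2).$$
Both expressions give a $Q$ that is linear in $P$ near $0$ and for $P\ge3$, and that satisfies $P\le Q\le NP$. This defines $V$ on $[0,2]$.

Write $x=\log P$ and $y=\log Q$. In both formulas, $y_x$ is a convex combination of $1$ and $1-\phi$, and $y_{xx}$ is bounded by an absolute constant. Therefore
$$0<Q_P=\frac QP\,y_x\le N,\qquad PQ_P\le Q,\qquad PQ_{PP}=\frac QP(y_{xx}+y_x^2-y_x)=O(N).$$

On $[0,1]$, we have $|Q_\tau|\le3\max|\zeta'|$. On $[1,2]$,
$$|Q_\tau|=\tfrac12|\zeta'|\,Q^3\big(q_1^{-2}-(NP)^{-2}\big).$$
The bracket vanishes unless $q_1\ge1/e$, so this is $O(Q^3)$.

It remains to arrange property 3. Let
$$\Delta(P)=\int_0^2(Q-VP)\,d\tau.$$
This function is odd, vanishes for $|P|\ge3$, and satisfies $|\Delta'|\le2N$ and $P\Delta''=O(N)$. Fix a smooth $\chi$ supported in $(2,7)$ with $0\le\chi\le1/4$ and $\int\chi=1$. On $[2,7]$, put $V=N$ and
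$$Q=NP-\chi(\tau)\Delta(P).$$
Here $N/2\le Q_P\le3N/2$, so $|Q|\ge N|P|/2$. Also $Q_\tau=O(N|P|)=O(|Q|)$ and $PQ_{PP}=O(N)$. All four properties follow. ∎

**Proof of Theorem 3.**

*The map is a pose deformation.* For fixed $t$, the map $P\mapsto S_t$ is an increasing diffeomorphism of $\mathbb R$. For fixed $P$, the map $t\mapsto S_P$ has derivative $q_P>0$ and sends $[-2w,T]$ onto $[-2w,\ell]$. So (6) defines a diffeomorphism between the sets of poses with finite slope. Differentiating (6) gives
$$d\sigma-P\,du=ds-q\,dt,$$
so the no-slip constraint is preserved.

By Lemma 3, $S=U(t)P$ off the ramps and also for $|P|\ge3$. In those regions, (6) is the tangent lift of $h$. The pieces therefore fit together into a pose deformation. Its width is $T+w=O(w)$ by (5).

*Steering where $\Psi$ is the tangent lift.* Forward motion is preserved, and (4) applies with $\|E\|=O(1/w)$. Off the ramps, $U''=0$. For headings of infinite slope, the first term of (4) contributes nothing.

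On a ramp with $|P|\ge3$, we have $U''/U'=q_t/q$. With $j=|X_s|\in[1/2,2]$, the first term of (4) contributes curvature
$$\frac{j\,|q_t|}{(1+j^2q^2)^{3/2}}=O(1/w),$$
by property 4 of Lemma 3.

*Steering on a ramp with $|P|\le3$.* The value $u=S_P$ lies between the values of $U$ at the two ends of the ramp, so $u\notin W$. A straight model line satisfies
$$\frac{dP}{du}=-\Gamma_\Phi^\sigma(z,z)+P\,\Gamma_\Phi^u(z,z),\qquad z=(P,1),$$
where superscripts denote components. Since $\Phi_{uu}=0$, Lemma 2 gives $|dP/du|\le20C_0|P|$.

Lemma 3 gives $|PS_{PP}|\le7wC_2N=7C_2c_0$. Differentiating $u=S_P$ along the motion and using the choice of $c_0$, we find
$$q_P\frac{dt}{du}=1-S_{PP}\frac{dP}{du}\in\Big[\frac12,\frac32\Big].$$
Thus $dt/du>0$, and the physical motion is forward. Moreover,
$$\Big|\frac{dq}{dt}\Big|\le|q_t|+40C_0\,q_P^2|P|\le\frac{C_2}{w}(1+q^2)^{3/2}+40C_0C_2^2N|q|.$$

The first two derivatives of $X$ and its inverse Jacobian are bounded. The physical curvature is therefore
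$$O\big(1+|dq/dt|\,(1+q^2)^{-3/2}\big)=O(1/w).$$
Taking $w=C/g$ with $C$ large proves the upper bound.

*Lower bound.* By Sard's theorem, there is a directed line that meets $\operatorname{int}O$, misses $D$, and crosses $\partial O$ transversally. For small $\varepsilon$, let $x_0$ be its first point in $O_\varepsilon$. By transversality, there is a constant $C'$ such that the point $x_1$ at distance $C'\varepsilon$ farther along the line has its $\varepsilon$-disk inside $O$.

Pull back the straight motion along this line by a pose deformation of width $\varepsilon$ and steering ratio at most $g$. The resulting path follows the line up to $x_0$, stays in $\mathcal F$, and eventually rejoins the line. After arclength $C'\varepsilon$ from $x_0$, it is within $g(C'\varepsilon)^2/2$ of $x_1$. This distance must be at least $\varepsilon$, so $\varepsilon\ge2/(C'^2g)$. ∎

### A.5 Proofs of Results in Section 5

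**Proof of Proposition 2.** Put $\sigma(t)=e^{1/\varepsilon-1/t}$. Its derivative $\sigma/t^2$ tends to $0$ as $t\to0$ and equals $\varepsilon^{-2}$ at $t=\varepsilon$. So $\sigma'=1$ at some $t\in(0,\varepsilon)$. At that value,
$$\sigma=t^2\le\varepsilon^2,\qquad \sigma''=\frac{1-2t}{t^2}\ge\frac{1-2\varepsilon}{\varepsilon^2}.$$
Since $\nabla t=n$, at the corresponding points we have
$$Dh=I+d\,n^\top+O(\varepsilon^2),\qquad D^2h(e,e)=\sigma''(n\cdot e)^2d+O(1).$$
Strict star-shapedness bounds $n\cdot d$ below by a positive constant near $\partial O$. Consequently,
$$\det(e,\Gamma_h(e,e))=\sigma''\Big(\frac{(n\cdot e)^2\det(e,d)}{1+n\cdot d}+O(\varepsilon^2)\Big)+O(1).$$
One of the two unit vectors at angle $\pi/4$ from $n$ has $|\det(e,d)|\ge|d|/\sqrt2$. This proves the bound. ∎

**Proof of Proposition 3.** For part 1, let $D$ be the unit disk centered at the origin, and put
$$d_j=\big(\cos\tfrac\pi6,\,(-1)^j\sin\tfrac\pi6\big),\qquad z_0=d_1,\qquad z_j=z_{j-1}+4d_j.$$
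Let $Z_j$ be the union of $D$ and the polygonal path $z_0\cdots z_j$. Since $d_i\cdot d_j\ge1/2$, the point $z_j$ is the unique maximizer of $x\mapsto d_{j+1}\cdot x$ on $Z_j$. Any polygonal path in $Z_m$ from $z_m$ to $D$ needs at least $m$ segments.

We show by induction that $Z_j$ is a Hausdorff limit of smooth regions with $j$-rulings, starting from $D$ when $j=0$. Let $O'$ be such a region close to $Z_j$, with boundary $\gamma$ and outward normal $\nu$. Let $\gamma(s_0)$ maximize $d_{j+1}\cdot x$ on $O'$. This point is close to $z_j$, has normal $d_{j+1}$, and has nonnegative curvature.

The map $(s,r)\mapsto\gamma(s)+r\nu(s)$ is thus injective and nonsingular on the compact set
$$(\Sigma\times\{0\})\cup(\{s_0\}\times[0,4]).$$
So it embeds a neighborhood of that set. Choose a smooth function $r(s)>0$ with $r(s_0)=4$, such that the region $0\le r\le r(s)$ lies in an arbitrarily small such neighborhood. The curve $\gamma+r\nu$ adds one layer to the ruling. It bounds a region as close as desired to $O'\cup[\gamma(s_0),\gamma(s_0)+4d_{j+1}]$, which completes the induction.

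The resulting regions near $Z_m$ have $\ell\le m$ and have boundary points tending to $z_m$. If infinitely many had $k<m$, their polygonal paths would have a limit joining $z_m$ to $D$ in $Z_m$ with fewer than $m$ segments. Hence eventually $m\le k\le\ell\le m$, and Theorem 1 gives the formula.

For part 2, suppose that arbitrarily small disks have $k=1$. A subsequence of them converges to a point $x^*\in O$. Since $O$ is closed, it contains the segment from $x^*$ to every point of $\partial O$. Every point of $O$ lies on such a segment, so $O$ is star-shaped about $x^*$, a contradiction. ∎
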